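# Optimal data reduction for weighted-mean trimmed regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many points are needed to reproduce the trimmed regions of a multivariate distribution. Let $0<\alpha\le 1/4$ and $0<\varepsilon\le1$. Every distribution in $d$-space with a finite first moment can be replaced by $O(d/(\alpha\varepsilon^2))$ weighted points of its support, so that the mean is unchanged and all zonoid regions with levels in $[\alpha,1-\alpha]$ change at most by a dilation factor $1+\varepsilon$. The same points reproduce every weighted-mean trimmed region whose weights vary regularly over the extreme $\alpha$-fractions of the ranks. For small $\varepsilon$ and $d\ge 4/(\alpha\varepsilon^2)$ the bound is optimal up to an absolute constant, even if the points may be placed anywhere. The proof rests on a sparsification theorem for Minkowski sums of convex bodies that contain the origin but need not be symmetric. This theorem also removes all logarithmic factors from the size of coresets for quantile regression and of cut sparsifiers for balanced directed graphs.

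**Keywords:** Central regions, zonoid trimming, expected convex hull, coreset, Minkowski sum, entropic barrier, expected shortfall.

## 1 Introduction

Trimmed regions describe a distribution in $\mathbb R^d$ by a nested family of convex sets. Dyckerhoff and Mosler (2011, 2012) introduced a large class of them, the *weighted-mean trimmed (WMT) regions*. It contains the zonoid regions of Koshevoy and Mosler (1997) and the expected convex hull regions of Cascos (2007). The support function of a WMT region gives a spectral risk measure of every portfolio of the $d$ variables. For the role of these sets in convex geometry, see Molchanov and Turin (2021).

Dyckerhoff and Mosler (2011) prove a law of large numbers for WMT regions and single out computability as decisive for their use. Both topics lead to the same question: *how many points does it take to represent the regions of a distribution?* The law of large numbers gives no bound that holds for all distributions. Yet the cost of exact algorithms (Bazovkin and Mosler, 2012) grows rapidly with the number of points. Since the regions are affine equivariant, accuracy should be measured in an affine invariant way.

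**Definition 1** (Closeness)**.** *Two convex bodies $A,B\subset\mathbb R^d$ are $\varepsilon$-close about a point $m$ if*
$$A-m\subset(1+\varepsilon)(B-m)\quad\text{and}\quad B-m\subset(1+\varepsilon)(A-m).$$

We show that, for $\alpha\le1/4$, $\varepsilon\le 1$ and every distribution with a finite first moment,
$$O\Big(\frac{d}{\alpha\varepsilon^2}\Big)\tag{1}$$
weighted points of the support give regions that are $\varepsilon$-close about the mean to the true ones. One set of points serves for all $\alpha$-regular weights (Definition 3). These include the zonoid regions with levels in $[\alpha,1-\alpha]$ and the expected convex hulls of up to $1/(6\alpha)$ observations. Conversely, if $\varepsilon$ is below an absolute constant and $d\ge4/(\alpha\varepsilon^2)$, there are data for which the order (1) is needed. This holds even if only two zonoid regions are to be reproduced and the points are chosen freely.

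The problem contains a classical one. The zonoid region of level $1/2$ is a zonoid, and the approximation of zonoids by sums of few segments was studied by Bourgain et al. (1989). Talagrand (1990) proved that $O(\varepsilon^{-2}d\log d)$ segments suffice. Only recently, Reis and Rothvoss (2026) removed the logarithm, and theirs is the closest earlier result. It concerns dilations about a center of symmetry. A zonoid region of level $\alpha$ can be asymmetric by a factor of order $1/\alpha$. A direct use of the symmetric result therefore calls for accuracy $\alpha\varepsilon$, that is, for $d/(\alpha^2\varepsilon^2)$ points.

Asymmetric problems have been treated by importance sampling. For the loss function of quantile regression, Li et al. (2020) obtain $d/(\alpha^2\varepsilon^2)$ points up to logarithmic factors. A linear dependence on the asymmetry, again with logarithmic factors, is known for logistic regression (Munteanu and Omlor, 2024) and for cuts of directed graphs (Cen et al., 2021). Logarithms are inherent in independent sampling, which needs order $d\log d$ draws just to find all vertices of a simplex.

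Our points are selected one at a time, between an upper and a lower barrier. This scheme is due to Batson et al. (2012), who used it for matrices; a variational form is given by Allen-Zhu et al. (2015). As in Reis and Rothvoss (2026), volume estimates take the place of chaining. However, volume is translation invariant and cannot locate the center of dilation. We replace it by the largest entropy of a centered distribution on a convex body, which up to sign is the entropic barrier of Bubeck and Eldan (2019). The main new step is a second-order estimate for this entropy under Minkowski addition and subtraction.

Overview of the paper: Section 2 relates WMT regions to a single asymmetric loss function. The sparsification of Minkowski sums is proved in Section 3 and applied to distributions in Section 4. Section 5 contains the lower bound. Special regions and further applications are treated in Section 6, and Section 7 concludes. An elementary lemma is proved in the Appendix.

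Some notation: A convex body is a nonempty compact convex set, and $h_K(p)=\max\{p'x\mid x\in K\}$ is its support function. We write $\oplus$ for Minkowski addition and $W\ominus L=\{x\mid x+L\subset W\}$. The quantile function of a random variable $\xi$ is $Q_\xi$. The positive and negative parts of $y$ are $y_+$ and $y_-$. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants.

## 2 Weighted-mean regions and the check loss

Throughout, $X$ and $Y$ are random vectors in $\mathbb R^d$ with finite first moments. A *weight generating function* is an increasing convex function $r:[0,1]\to[0,1]$ that is continuous, has a bounded derivative, and satisfies $r(0)=0$ and $r(1)=1$.

**Definition 2** (WMT regions; Dyckerhoff and Mosler, 2011, 2012)**.** *The region $\mathrm D_r(X)$ is the convex body with support function*
$$h_{\mathrm D_r(X)}(p)=\int_0^1Q_{p'X}(s)\,dr(s).$$
*The choice $r(s)=(s-1+t)_+/t$ gives the zonoid region $\mathrm{ZD}_t(X)$ of level $t\in(0,1]$.*

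If $X$ has the empirical distribution of $n$ data points, $\mathrm D_r(X)$ is their WMT region with weights $w_j=r(j/n)-r((j-1)/n)$.

For $0<t<1$ consider the *check loss* $\rho_t(y)=y_+-ty$. It is affine in $t$ and satisfies $\rho_{1-t}(y)=\rho_t(-y)$. By the minimization formula for the expected shortfall (Rockafellar and Uryasev, 2002),
$$H_X(t,p):=\min_{q\in\mathbb R}E\rho_t(p'X-q)=\int_{1-t}^1\big(Q_{p'X}(s)-p'EX\big)\,ds=t\big(h_{\mathrm{ZD}_t(X)}(p)-p'EX\big).\tag{2}$$
As a function of $t$, $H_X$ is concave and nonnegative, and it extends continuously by $0$ to $t=0$ and $t=1$. Further, $H_X(1-t,p)=H_X(t,-p)$.

Let $\nu_r$ be the finite Stieltjes measure on $(0,1)$ of the increasing function $t\mapsto -r'(1-t)$. Integration by parts gives
$$h_{\mathrm D_r(X)}(p)-p'EX=\int H_X(t,p)\,\nu_r(dt).\tag{3}$$

Some restriction on the weights is unavoidable. For $t\le1/n$ the zonoid region of $n$ data points is their convex hull, and approximating a convex hull may take exponentially many of the points. The following condition limits how fast the weights change over the extreme ranks.

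**Definition 3** (Regular weights)**.** *Let $0<\alpha\le1/4$. A weight generating function $r$ is $\alpha$-regular if*

*(i) on $(0,\alpha)$ the measure $\nu_r$ has a density bounded by $\nu_r([\alpha,1/2])/\alpha$, and*

*(ii) on $(1-\alpha,1)$ it has a density bounded by $\nu_r([1/2,1-\alpha])/\alpha$.*

In particular, $r$ is $\alpha$-regular whenever $r'$ is constant on each of the two end intervals. Further examples are given in Section 6.

**Proposition 1** (From the loss to the regions)**.** *Let $0<\alpha\le1/4$, $0<\delta\le1$ and $EY=EX$. Assume that, for every affine function $\ell:\mathbb R^d\to\mathbb R$,*
$$(1+\delta)^{-1}E\rho_\alpha(\ell(X))\le E\rho_\alpha(\ell(Y))\le(1+\delta)E\rho_\alpha(\ell(X)).\tag{4}$$
*Then (4) also holds with $\rho_t$ in place of $\rho_\alpha$ for all $t\in[\alpha,1-\alpha]$. Moreover, $\mathrm D_r(Y)$ and $\mathrm D_r(X)$ are $9\delta$-close about $EX$ for every $\alpha$-regular $r$.*

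**Proof:** For $t\in[\alpha,1-\alpha]$, $\rho_t(y)$ is a convex combination of $\rho_\alpha(y)$ and $\rho_\alpha(-y)$ with coefficients that depend only on $t$ and $\alpha$. This proves the first claim. Fix $p$ and omit it from the notation. By (2), $H_Y(t)\le(1+\delta)H_X(t)$ on $[\alpha,1-\alpha]$.

For $t<\alpha$ define $t^*$ by $\alpha-t^*=(\alpha-t)/(1+\delta)$. Then $t\le t^*\le\alpha$ and $t^*-t\le\delta\alpha$. Since $\rho_t(y)=\rho_\alpha(y)+(\alpha-t)y$ and the means agree,
$$E\rho_t(\ell(Y))\le(1+\delta)E\rho_\alpha(\ell(X))+(\alpha-t)E\ell(X)=(1+\delta)E\rho_{t^*}(\ell(X)).$$
Hence $H_Y(t)\le(1+\delta)H_X(t^*)$.

Let $M$ be the maximum of $H_X$ on $[0,\alpha]$. By concavity, $M$ is the integral over $[0,\alpha]$ of the positive part of the derivative of $H_X$. Fubini's theorem therefore gives
$$\int_0^\alpha\big(H_X(t^*)-H_X(t)\big)_+\,dt\le\delta\alpha M.$$
Concavity and $H_X(1)=0$ also imply $H_X\ge M/2$ on $[\alpha,1/2]$. With condition (i) we obtain
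$$\int_{(0,\alpha)}\big(H_X(t^*)-H_X(t)\big)_+\,\nu_r(dt)\le\delta M\nu_r([\alpha,1/2])\le2\delta\int H_X\,d\nu_r.$$
The interval $(1-\alpha,1)$ is treated in the same way, with $-p$ and condition (ii). Altogether,
$$\int H_Y\,d\nu_r\le(1+\delta)(1+4\delta)\int H_X\,d\nu_r\le(1+9\delta)\int H_X\,d\nu_r.$$
The assumptions are symmetric in $X$ and $Y$, so the second claim follows from (3). $\square$

## 3 Sparse Minkowski sums

The check loss of an observation, as a function of $\ell$, is the support function of a segment. So (4) asks for a short weighted Minkowski sum that approximates a long one. We solve this problem for general summands.

**Theorem 1** (Sparse Minkowski sums)**.** *Let $K_1,\dots,K_n\subset\mathbb R^d$ be convex bodies that contain the origin. Assume that $K=K_1\oplus\dots\oplus K_n$ satisfies $-K\subset\beta K$ for some $\beta\ge1$. Then for $0<\varepsilon\le1$ there are $a_1,\dots,a_n\ge0$, at most $C\beta d/\varepsilon^2$ of them nonzero, such that*
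$$K\subset a_1K_1\oplus\dots\oplus a_nK_n\subset(1+\varepsilon)K.$$

For symmetric segments this is the result of Reis and Rothvoss (2026). For symmetric convex bodies, a bound with additional logarithmic factors is due to Jambulapati et al. (2023). Our concern is the asymmetric case and the linear dependence on $\beta$.

For a compact convex set $W\subset\mathbb R^d$ put
$$I(W,\theta)=\int_We^{\theta'x}\,dx,\qquad\Psi(W)=\log\inf_{\theta\in\mathbb R^d}I(W,\theta).$$
The functional $\Psi$ increases with $W$, and $\Psi(\lambda W)=\Psi(W)+d\log\lambda$ for $\lambda>0$. If the origin is not an interior point of $W$, then $\Psi(W)=-\infty$. Otherwise the infimum is attained at a unique point $\theta_W$. The probability measure $P_W$ with density proportional to $e^{\theta_W'x}$ on $W$ then has mean zero.

Now let $W$ be a polytope with the origin in its interior, and let $L\ne\{0\}$ be a polytope that contains the origin. Define
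$$S(W,L,\theta)=\sum_Fh_L(n_F)\int_Fe^{\theta'y}\,dy,$$
where $F$ runs through the facets of $W$ and $n_F$ is the outer unit normal of $F$. This quantity is positive, Minkowski additive in $L$, and log-convex in $\theta$. The following lemma is proved in the Appendix. For $\theta=0$ its estimates are classical; see Matheron (1978) for erosions.

**Lemma 1** (Boundary layers)**.** *Write $I=I(W,\theta)$ and $S=S(W,L,\theta)$. For all $s>0$ and $\theta\in\mathbb R^d$,*

*(a) $I(W\oplus sL,\theta)\ge I+s\,e^{-sh_L(-\theta)}S$,*

*(b) $I(W\ominus sL,\theta)\ge I-s\,e^{sh_L(-\theta)}S$,*

*(c) $I(W\oplus sL,\theta)\le I\,e^{sS/I}$.*

We measure the size of $L$ relative to $W$ by two numbers,
$$b(W,L)=\frac{S(W,L,\theta_W)}{I(W,\theta_W)},\qquad\tau(W,L)=b(W,L)+h_L(-\theta_W).$$
Clearly $0<b\le\tau$. Since $W+sz\subset W\oplus sL$ for $z\in L$, part (c) of the lemma yields
$$h_L(\theta_W)\le b(W,L).\tag{5}$$

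**Proposition 2** (Second-order estimate)**.** *There are constants $c_0,C_0$ with the following property. If $b=b(W,L)$, $\tau=\tau(W,L)$ and $0<s\tau\le c_0$, then*
$$\Psi(W\oplus sL)\ge\Psi(W)+sb-C_0s^2b\tau,\qquad\Psi(W\ominus sL)\ge\Psi(W)-sb-C_0s^2b\tau.$$

The product $b\tau$ in the error term is essential. With $\tau^2$ in its place we would obtain $\beta^2$ in Theorem 1.

**Proof:** Put $\theta=\theta_W$ and divide all values of $I$ and $S$ by $I(W,\theta)$. Write $S(\xi)=S(W,L,\theta+\xi)$, so that $S(0)=b$. We use the norm $\|\xi\|=\int|\xi'x|\,P_W(dx)$.

The function $\varphi(y)=e^{-y}-1+y$ is convex, and $e^y-1-y\ge\varphi(|y|)$ for all $y$. As $P_W$ has mean zero, Jensen's inequality gives
$$I(W,\theta+\xi)\ge1+\varphi(\|\xi\|)\ge1+\|\xi\|^2/3\qquad\text{for }\|\xi\|\le1.\tag{6}$$

*Step 1: Bounds near $\theta$.* Let $s_0=1/(10\tau)$, and let $P$ be the log-concave probability measure with density proportional to $e^{\theta'x}$ on $W\oplus s_0L$. By Lemma 1(c), $I(W\oplus s_0L,\theta)\le e^{0.1}$. For $\xi\neq0$, Markov's inequality shows that the slab $A=\{x\mid|\xi'x|\le4\|\xi\|\}$ has $P_W(A)\ge3/4$. Hence $P(A)\ge\frac34e^{-0.1}>\frac23$.

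Borell's lemma (Borell, 1974) implies that a symmetric convex set $A$ with log-concave probability at least $2/3$ satisfies $P(\mathbb R^d\setminus tA)\le2^{-t/2}$ for $t\ge1$. Thus there is an absolute constant $c_1\le1$ such that $\int e^{|\xi'x|}dP\le2$ whenever $\|\xi\|\le c_1$. Consequently,
$$I(W\oplus s_0L,\theta+\xi)\le3\qquad\text{for }\|\xi\|\le c_1.\tag{7}$$

For $z\in L$ we have $W+s_0z\subset W\oplus s_0L$, so (6) and (7) give $e^{s_0(\theta+\xi)'z}\le3$. Since $s_0\theta'z\ge-0.1$, it follows that $\xi'z\le12\tau$. The same holds for $-\xi$, and therefore
$$h_L(-\theta-\xi)\le13\tau\qquad\text{for }\|\xi\|\le c_1.\tag{8}$$
Lemma 1(a), together with (6), (7) and (8), now gives $s_0e^{-1.3}S(\xi)\le2$. Hence
$$S(\xi)\le75\tau\qquad\text{for }\|\xi\|\le c_1.\tag{9}$$

*Step 2: Variation of $S$.* Let $\|\xi\|=\lambda c_1$ with $0\le\lambda\le1/2$, and put $R=75\tau/b>1$. Log-convexity and (9) give $S(\pm\xi)\le bR^\lambda$. From $b^2\le S(\xi)S(-\xi)$ we also get $S(\xi)\ge bR^{-\lambda}$. Since $\lambda\mapsto R^\lambda$ is convex,
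$$|S(\xi)-b|\le b(R^\lambda-1)\le2\lambda bR^{1/2}\le18\lambda\sqrt{b\tau}.\tag{10}$$

*Step 3: Minimization.* Put $\kappa=s^2b\tau$, $W_+=W\oplus sL$ and $W_-=W\ominus sL$. Let $c_0\le1/26$. By (8), the factors $\exp(\mp sh_L(-\theta-\xi))$ are at most $2$ and differ from $1$ by at most $26s\tau$. Lemma 1(a) and (b), with (6) and (10), yield
$$I(W_\pm,\theta+\xi)\ge1\pm sb+\frac{c_1^2\lambda^2}{3}-36\lambda\sqrt\kappa-26\kappa\ge1\pm sb+\frac{c_1^2\lambda^2}{6}-C_1\kappa,\tag{11}$$
where $C_1=26+1944/c_1^2$.

Note that $sb\le c_0$ and $\kappa\le c_0sb$. If $c_0$ is small enough, the right-hand side of (11) exceeds $e^{c_0}$ at $\lambda=1/2$. On the other hand, $I(W_\pm,\theta)\le e^{c_0}$ by Lemma 1(c). So the convex function $\xi\mapsto I(W_\pm,\theta+\xi)$ attains its global minimum in the ball $\|\xi\|\le c_1/2$. By (11), this minimum is at least $1+y$ with $y=\pm sb-C_1\kappa$.

If also $C_1c_0\le1$, then $|y|\le2sb\le1/2$. Hence $\log(1+y)\ge y-y^2\ge y-4\kappa$, and the proposition follows with $C_0=C_1+4$. $\square$

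**Proof of Theorem 1:** Discard the summands equal to $\{0\}$ and pass to the linear span of $K$. Since $K$ contains both $K/\beta$ and $-K/\beta$, the origin is then an interior point of $K$.

We may assume that the $K_i$ are polytopes. Indeed, approximate them by polytopes that contain the origin; their sum eventually satisfies the hypothesis with $2\beta$. The resulting coefficients stay bounded because $K_i\neq\{0\}$. So a subsequence with a fixed support converges, and the inclusions pass to the limit.

*Step 1: The potential.* Write $h_i=h_{K_i}$ and $h=h_K$. For $f$ in the linear span of $h_1,\dots,h_n$ let
$$W(f)=\{x\mid p'x\le f(p)\text{ for all }p\}.$$
The function $f$ is linear on each cone of the normal fan of $K$, so $W(f)$ is a polytope or empty. It has the origin in its interior if and only if $f(p)>0$ for all $p\ne0$. Define
$$\Phi(f)=\max_{\lambda\in\mathbb R}\big\{\Psi(W(f+\lambda h))-\lambda\big\}.$$

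The maximum is attained. To see this, note that the expression in braces is finite exactly on an open half-line $(\lambda_0,\infty)$. It is continuous there, by the monotonicity and the scaling rule of $\Psi$. It tends to $-\infty$ as $\lambda\to\infty$, because $\Psi$ grows only logarithmically. As $\lambda\downarrow\lambda_0$, the sets decrease to $W(f+\lambda_0h)$, where $\Psi=-\infty$. Since $I(\cdot,\theta)$ converges for each $\theta$, the expression again tends to $-\infty$.

Let $W_f=W(f+\lambda h)$ for a maximizing $\lambda$. For $L\in\{K_1,\dots,K_n,K\}$ we have
$$W_f\oplus sL\subset W(f+sh_L+\lambda h),\qquad W_f\ominus sL\subset W(f-sh_L+\lambda h).$$
So Proposition 2, with $b=b(W_f,L)$ and $\tau=\tau(W_f,L)$, gives
$$\Phi(f\pm sh_L)\ge\Phi(f)\pm sb-C_0s^2b\tau\qquad\text{if }0<s\tau\le c_0.\tag{12}$$

By definition, $\Phi(f\pm sh)=\Phi(f)\pm s$. Taking $L=K$ and $s\to0$ in (12), with both signs, shows that $b(W_f,K)=1$. Additivity, the hypothesis $h(-p)\le\beta h(p)$, and (5) now yield
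$$\sum_{i=1}^nb(W_f,K_i)=1,\qquad\sum_{i=1}^n\tau(W_f,K_i)=1+h(-\theta_{W_f})\le1+\beta\le2\beta.\tag{13}$$

*Step 2: Selection of one summand.* Put $\eta=\varepsilon/2$ and
$$\Gamma(g)=(1+\eta)\Phi(g)+\Phi(-g).$$
Given $g$, let $b_i^\pm=b(W_{\pm g},K_i)$ and $\tau_i=\tau(W_g,K_i)+\tau(W_{-g},K_i)$. Choose the step lengths $s_i=c\eta/\tau_i$, where $c=\min\{c_0,1/(6C_0)\}$. By (12),
$$\Gamma(g+s_ih_i)-\Gamma(g)\ge s_i\Big[(1+\eta)\Big(1-\frac\eta6\Big)b_i^+-\Big(1+\frac\eta6\Big)b_i^-\Big].$$
Multiply by $\tau_i$, sum over $i$, and use (13):
$$\sum_{i=1}^n\tau_i\big[\Gamma(g+s_ih_i)-\Gamma(g)\big]\ge c\eta\Big(\frac{2\eta}3-\frac{\eta^2}6\Big)\ge\frac{c\eta^2}2.$$
Since $\sum_i\tau_i\le4\beta$, some index $i$ increases $\Gamma$ by at least $c\eta^2/(8\beta)$.

Start from $g=0$ and make $N=\lceil48\beta d/(c\eta^2)\rceil$ such steps. The result is a positive combination $g$ of at most $N$ of the $h_i$, and
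$$\Gamma(g)-\Gamma(0)\ge6d.\tag{14}$$

*Step 3: The gap between the barriers.* Write $W_g=W(g-\lambda_1h)$ and $W_{-g}=W(\lambda_2h-g)$, where $-\lambda_1$ and $\lambda_2$ are the maximizers. Both sets have the origin in their interior, so
$$\lambda_1h(p)<g(p)<\lambda_2h(p)\qquad\text{for }p\ne0.$$
Consequently both sets lie in $\Delta K$, where $\Delta=\lambda_2-\lambda_1>0$. Taking $\lambda=\Delta/6$ in the definition of $\Phi(0)$ shows that
$$\Psi(\Delta K)\le\Phi(0)+d\log6+\Delta/6.$$
Therefore
$$\Gamma(g)-\Gamma(0)\le(1+\eta)\lambda_1-\lambda_2+3\Big(d\log6+\frac\Delta6\Big)=\eta\lambda_1-\frac\Delta2+3d\log6.$$
As $3\log6<6$, comparison with (14) gives $\Delta\le2\eta\lambda_1=\varepsilon\lambda_1$. Thus $\lambda_1>0$ and $h\le g/\lambda_1\le(1+\varepsilon)h$, which is the assertion. $\square$

## 4 Reduction of a probability distribution

The coefficients from Theorem 1 need not be probabilities, nor need they reproduce the mean. Both defects can be repaired without adding points.

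**Proposition 3** (Reduction for the check loss)**.** *Let $0<\alpha\le1/4$ and $0<\delta\le1$. There is a random vector $Y$ with at most $Cd/(\alpha\delta^2)$ values, all in the support of $X$, that satisfies $EY=EX$ and (4).*

**Proof:** We may assume that the support of $X$ affinely spans $\mathbb R^d$. Identify an affine function $\ell$ with its coefficient vector in $\mathbb R^{d+1}$. Then $F(\ell)=E\rho_\alpha(\ell(X))$ is sublinear, and it is positive for $\ell\ne0$. Put $\eta=\delta/10$.

By the strong law of large numbers, the empirical versions $F_n$ of $F$ almost surely converge to $F$ on a countable dense set. Being convex, they converge uniformly on the unit sphere. So there are points $x_1,\dots,x_n$ in the support of $X$ with $(1-\eta)F\le F_n\le(1+\eta)F$.

Let $\hat x_i=(1,x_i)$. The segment $K_i=\frac1n[-\alpha\hat x_i,(1-\alpha)\hat x_i]$ has the support function $\rho_\alpha(\ell(x_i))/n$ and satisfies $-K_i\subset\alpha^{-1}K_i$. Theorem 1 provides a function
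$$G(\ell)=\sum_ia_i\rho_\alpha(\ell(x_i))$$
with $O(d/(\alpha\eta^2))$ nonzero coefficients $a_i>0$ such that
$$(1-\eta)F\le G\le(1+\eta)^2F.\tag{15}$$
In particular, $|F-G|\le2\eta G$.

Apply the last inequality to $\ell$ and $-\ell$. We have $\rho_\alpha(y)-\rho_\alpha(-y)=(1-2\alpha)y$ and $\rho_\alpha(y)+\rho_\alpha(-y)=|y|$. As $1-2\alpha\ge1/2$, it follows that
$$\Big|E\ell(X)-\sum_ia_i\ell(x_i)\Big|\le4\eta\sum_ia_i|\ell(x_i)|\qquad\text{for all }\ell.$$
The right-hand side is the support function of the sum of the segments $4\eta a_i[-\hat x_i,\hat x_i]$. Hence there are numbers $y_i\in[-4\eta,4\eta]$ with
$$(1,EX)=\sum_ia_i(1+y_i)\hat x_i.$$

Thus the masses $a_i(1+y_i)$ at the points $x_i$ form a probability distribution with mean $EX$. Let $Y$ have this distribution. By (15), $E\rho_\alpha(\ell(Y))$ lies between $(1-5\eta)F(\ell)$ and $e^{6\eta}F(\ell)$, which implies (4). $\square$

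Propositions 1 and 3, with $\delta=\varepsilon/9$, give the main result.

**Theorem 2** (Data reduction)**.** *Let $X$ be a random vector in $\mathbb R^d$ with a finite first moment, and let $0<\alpha\le1/4$ and $0<\varepsilon\le1$. There is a random vector $Y$ such that*

*(i) $Y$ takes at most $Cd/(\alpha\varepsilon^2)$ values, all in the support of $X$,*

*(ii) $EY=EX$,*

*(iii) $\mathrm D_r(Y)$ and $\mathrm D_r(X)$ are $\varepsilon$-close about $EX$ for every $\alpha$-regular $r$.*

If $X$ has an empirical distribution, then $Y$ is a weighted subsample of the data, and the bound on its size does not depend on the number of observations.

## 5 Optimality

The bound of Theorem 2 is already needed for two independent categorical variables. The example corresponds to the complete bipartite graphs used in lower bounds for directed cuts (Cen et al., 2021; Cheng et al., 2024). Here we must also exclude approximations whose points lie outside the data set.

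**Theorem 3** (Lower bound)**.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\alpha\le1/4$, $0<\varepsilon\le\varepsilon_0$ and $d\ge4/(\alpha\varepsilon^2)$. Then there is a random vector $X$, uniform on a finite subset of $\mathbb R^d$, such that every $Y$ whose zonoid regions of levels $\alpha$ and $1/2$ are $\varepsilon$-close about $EX$ to those of $X$ takes at least $cd/(\alpha\varepsilon^2)$ values.*

**Proof:** Let $k=\lfloor d/2\rfloor$, so that $k\ge1/(\alpha\varepsilon^2)$. Zonoid regions commute with projections, so we may work in $\mathbb R^k\times\mathbb R^k$. Let $X$ be uniform on the $k^2$ pairs $(e_i,e_j)$ of standard unit vectors, and put $m=EX$.

Let $Y$ be as in the theorem, with $N$ values. Replace $Y$ by $m+(Y-m)/(1+\varepsilon)$ and write the new vector as $Y=(u,v)$. For $t\in\{\alpha,1/2\}$ we then have
$$\mathrm{ZD}_t(Y)\subset\mathrm{ZD}_t(X),\qquad h_{\mathrm{ZD}_t(Y)}(p)-p'm\ge(1-2\varepsilon)\big(h_{\mathrm{ZD}_t(X)}(p)-p'm\big).\tag{16}$$

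*Step 1: Moving $u$ and $v$ into the unit simplex.* By the inclusion in (16), the upper and the lower $\alpha$-tail mean of $\sum_iu_i$ both equal $1$. So $\sum_iu_i=1$ almost surely.

Let $Q=Q_{u_i}$. In the direction $(-e_i,0)$, (16) gives
$$\int_0^\alpha Q\ge0\qquad\text{and}\qquad\int_0^{1/2}Q\le\frac\varepsilon k.$$
Since $1/2-\alpha\ge1/4$, it follows that $0\le Q(\alpha)\le4\varepsilon/k$. Hence
$$E(u_i)_-=\int_0^\alpha Q_-\le\int_0^\alpha Q_+\le\frac{4\varepsilon\alpha}k.$$

Let $\bar u$ be the positive part of $u$, normalized to have sum one. Then $\|u-\bar u\|_1\le2\sum_i(u_i)_-$, and so $E\|u-\bar u\|_1\le8\varepsilon\alpha$. Define $\bar v$ likewise, and put $\bar Y=(\bar u,\bar v)$.

Let $\|p\|_\infty\le1$ and $t\in\{\alpha,1/2\}$. Passing from $Y$ to $\bar Y$ changes $h_{\mathrm{ZD}_t}(p)$ by at most $E\|Y-\bar Y\|_1/t\le16\varepsilon$. Further, $h_{\mathrm{ZD}_t(X)}(p)-p'm\le4$. Thus (16) gives
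$$h_{\mathrm{ZD}_t(\bar Y)}(p)\ge h_{\mathrm{ZD}_t(X)}(p)-24\varepsilon.\tag{17}$$

*Step 2: Rounding to vertices.* By (2), every integrable random vector $Z$ satisfies
$$h_{\mathrm{ZD}_{1/2}(Z)}(p)+h_{\mathrm{ZD}_{1/2}(Z)}(-p)=2\min_qE|p'Z-q|.$$
Take $p=(\sigma,0)$ with $\sigma\in\{-1,1\}^k$. Then (17) yields
$$E|\sigma'\bar u|\ge1-\Big|\frac1k\sum_i\sigma_i\Big|-24\varepsilon.$$
Averaging over $\sigma$ and using $k^{-1/2}\le\varepsilon$, we get $E\|\bar u\|_2\ge1-25\varepsilon$.

Let $i^*$ and $j^*$ be the first indices of a largest coordinate of $\bar u$ and $\bar v$, respectively. We have $\|\bar u\|_2\le\sqrt{\bar u_{i^*}}\le(1+\bar u_{i^*})/2$, and the same argument applies to $\bar v$. Hence
$$E(1-\bar u_{i^*})\le50\varepsilon,\qquad E(1-\bar v_{j^*})\le50\varepsilon.\tag{18}$$
The distribution $\pi$ of $(i^*,j^*)$ is a $k\times k$ matrix with at most $N$ nonzero entries.

*Step 3: Rectangles.* For $A,B\subset\{1,\dots,k\}$ let $p=(1_A,1_B)$, and write $\bar u(A)=\sum_{i\in A}\bar u_i$. Since $(p'\bar Y-1)_+\le\min\{\bar u(A),\bar v(B)\}$,
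$$(p'\bar Y-1)_+\le1_A(i^*)1_B(j^*)+1_B(j^*)(1-\bar u_{i^*})+\bar v(B\setminus\{j^*\}).$$
Denote by $R(B)$ the expectation of the sum of the last two terms. Taking $q=1$ in (2) gives
$$\alpha\,h_{\mathrm{ZD}_\alpha(\bar Y)}(p)\le\alpha+\pi(A\times B)+R(B).$$
On the other hand, with $\zeta(B)=\big||B|/k-\alpha\big|$,
$$\alpha\,h_{\mathrm{ZD}_\alpha(X)}(p)=\min\{\alpha,P(p'X\ge1)\}+\min\{\alpha,P(p'X=2)\}\ge\alpha+\frac{\alpha|A|}k-2\zeta(B).$$
Insert both bounds into (17) and maximize over $A$:
$$\sum_{i=1}^k\Big(\frac\alpha k-\pi(\{i\}\times B)\Big)_+\le24\varepsilon\alpha+2\zeta(B)+R(B).$$

Now let $B$ contain each index independently with probability $\alpha$, and write $E_B$ for the expectation. Then $E_B\zeta(B)\le\sqrt{\alpha/k}\le\varepsilon\alpha$, and $E_BR(B)\le100\varepsilon\alpha$ by (18). Without the positive parts, the sum on the left has expectation zero. With $\eta=126\varepsilon$ we conclude that
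$$\sum_{i=1}^kE_B\Big|\pi(\{i\}\times B)-\frac\alpha k\Big|\le2\eta\alpha.\tag{19}$$

*Step 4: A sparse row.* Choose $\varepsilon_0$ so that $\eta\le1/100$. Fewer than $k/2$ rows of $\pi$ have more than $2N/k$ nonzero entries. Fewer than $k/2$ rows contribute more than $4\eta\alpha/k$ to (19). Take a row $i$ of neither kind and put $z_j=k\pi_{ij}$. Then $E_B|\sum_jz_j1_B(j)-\alpha|\le4\eta\alpha$, which implies
$$\sum_jz_j\ge\frac12,\qquad E_B\Big|\sum_jz_j\big(1_B(j)-\alpha\big)\Big|\le8\eta\alpha.$$

Let $M=\max\{\lfloor2N/k\rfloor,\lceil1/\alpha\rceil\}$, and pad the nonzero $z_j$ with zeros to a vector of length $M$. The last expectation is a convex and symmetric function of this vector, so it does not increase when all entries are replaced by their average. It is therefore at least $E|T|/(2M)$, where $T$ is a centered binomial variable with parameters $M$ and $\alpha$.

The variance $V=M\alpha(1-\alpha)$ is at least $1/2$, so $ET^4\le3V^2+V\le5V^2$. By Hölder's inequality,
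$$E|T|\ge V^{3/2}(ET^4)^{-1/2}\ge\sqrt{M\alpha/10}.$$
It follows that $M\ge1/(2560\,\alpha\eta^2)$. This number exceeds $2/\alpha\ge\lceil1/\alpha\rceil$. Hence $2N/k\ge1/(2560\,\alpha\eta^2)$, which proves the theorem. $\square$

## 6 Special families of regions and further applications

**Zonoid regions**

For the zonoid region of level $t$, the measure $\nu_r$ is a point mass at $t$. So Theorem 2 covers all levels $t\in[\alpha,1-\alpha]$ at once. In the range of Theorem 3, the smallest number of points that always suffices for this family has exact order $d/(\alpha\varepsilon^2)$.

**Expected convex hull regions**

Suppose that $\alpha\le1/6$ and that $\nu_r$ has a decreasing density $g$ with $g(3\alpha)\ge g(0+)/2$. Then $r$ is $\alpha$-regular, because
$$\nu_r([\alpha,1/2])\ge2\alpha g(3\alpha)\ge\alpha g(0+),\qquad\nu_r([1/2,1-\alpha])\ge\alpha g(1-\alpha).$$

The CECH\* regions of Dyckerhoff and Mosler (2011) are generated by $r(s)=s^{1/\gamma}$. Here $g(t)$ is proportional to $(1-t)^{1/\gamma-2}$, and the criterion holds for $6\alpha\le\gamma\le1/2$. For $\gamma=1/j$ the region is the expected convex hull of $j$ independent copies of $X$. Thus $O(dk/\varepsilon^2)$ weighted points reproduce the expected convex hulls for all $j\le k$.

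**Geometrically trimmed regions**

For $n$ data points and parameter $\gamma\in(0,1)$, the density $g(t)$ is proportional to $e^{-\lambda t}$ with $\lambda=n\log(1/\gamma)$. The criterion holds for $\alpha=1/(6\max\{1,\lambda\})$. So $O(d\max\{1,\lambda\}/\varepsilon^2)$ points suffice, where the generating function of the full sample is kept. This is a reduction only if $\gamma$ is close to one.

**Risk measurement and quantile regression**

If $X$ is a vector of losses, $h_{\mathrm D_r(X)}(p)$ is the spectral risk of the portfolio $p$. Theorem 2 gives a set of $O(d/(\alpha\varepsilon^2))$ scenarios that preserves the expected loss of every portfolio exactly. It preserves the excess of risk over expected loss within a factor $1+\varepsilon$, for all portfolios and all $\alpha$-regular risk spectra.

Regression residuals are affine functions of the observations. By Propositions 1 and 3, every linear quantile regression problem with $d$ variables has a weighted subsample of size $O(d/(\alpha\varepsilon^2))$ that preserves the objective within a factor $1+\varepsilon$. This holds for all coefficients and all quantile levels in $[\alpha,1-\alpha]$. By (2), the size is optimal in the range of Theorem 3.

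**Directed cuts**

Consider a directed graph on $d$ vertices with edge weights $w_{ij}\ge0$. It is called *$\beta$-balanced* if the weight entering any set of vertices is at most $\beta$ times the weight leaving it.

**Corollary 1** (Balanced directed graphs)**.** *For $0<\varepsilon\le1$, every $\beta$-balanced directed graph on $d$ vertices has a reweighted subgraph with $O(\beta d/\varepsilon^2)$ edges that preserves every directed cut within a factor $1+\varepsilon$.*

**Proof:** The sum of the segments $w_{ij}[0,e_i-e_j]$ has the support function $h(p)=\sum w_{ij}(p_i-p_j)_+$. This is the integral over $q\in\mathbb R$ of the weight leaving $\{i\mid p_i>q\}$, and $h(-p)$ is the integral of the weight entering that set. Hence $h(-p)\le\beta h(p)$. Apply Theorem 1 and evaluate the support functions at indicator vectors. $\square$

This removes the logarithmic factor from the size bound of Cen et al. (2021).

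## 7 Conclusions

For regular weights, the WMT regions of any distribution with a finite mean are approximated by those of a number of points that is linear in the dimension. No assumption on tails or shape is needed. Trimming at level $\alpha$ costs a factor $1/\alpha$, and accuracy $\varepsilon$ costs a factor $1/\varepsilon^2$. For small $\varepsilon$ and $d\ge4/(\alpha\varepsilon^2)$, the product of these three factors cannot be improved.

Two questions remain open. First, our selection rule evaluates integrals over polytopes that may have very many facets, and we do not claim a running time polynomial in $d$. Second, the points depend on $\alpha$. It would be interesting to know whether a single set of $N$ points can attain accuracy of order $\sqrt{d/(Nt)}$ at all levels $t\in[Cd/N,1/2]$ simultaneously.

## Appendix

**Proof of Lemma 1:** Since $0\in L$, we have $h_L\ge0$. For each facet $F$ of $W$ with $h_L(n_F)>0$, choose $z_F\in L$ with $n_F'z_F=h_L(n_F)$. The other facets do not contribute to $S$.

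(a) Consider the prisms of points $x=y+\sigma z_F$, with $y$ in the relative interior of $F$ and $0<\sigma\le s$. They lie in $W\oplus sL$. Such a point satisfies $n_F'x=h_W(n_F)+\sigma h_L(n_F)$. Hence $x\notin W$, and $\sigma$ is the smallest nonnegative number with $x\in W\oplus\sigma L$.

If $x$ also lies in the prism over a facet $G$, it does so with the same $\sigma$. Then $n_G'(y+\sigma z_F)=h_W(n_G)+\sigma h_L(n_G)$, which forces $y\in G$ and thus $G=F$. So the prisms are disjoint. The integral of $e^{\theta'x}$ over the prism on $F$ equals
$$h_L(n_F)\int_0^se^{\sigma\theta'z_F}\,d\sigma\int_Fe^{\theta'y}\,dy.$$
As $\sigma\theta'z_F\ge-sh_L(-\theta)$, summation over $F$ proves (a).

(b) Let $x\in W\setminus(W\ominus sL)$, and let $\sigma\in[0,s)$ be the largest number with $x+\sigma L\subset W$. Then $n_F'x+\sigma h_L(n_F)=h_W(n_F)$ for some facet $F$ with $h_L(n_F)>0$, and so $x+\sigma z_F\in F$. Thus the prisms $F-[0,s]z_F$ cover $W\setminus(W\ominus sL)$. Integrating over them as in (a) and using $-\sigma\theta'z_F\le sh_L(-\theta)$ proves (b).

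(c) The set $\{(x,s)\mid s\ge0,\ x\in W\oplus sL\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $s\mapsto\log I(W\oplus sL,\theta)$ is concave on $[0,\infty)$. It remains to bound its right derivative at zero by $S/I$.

Every point $x$ of $(W\oplus sL)\setminus W$ satisfies
$$h_W(n_F)<n_F'x\le h_W(n_F)+sh_L(n_F)$$
for some facet $F$. By compactness, as $s\to0$, the points of $W\oplus sL$ in this slab lie within distance $o(1)$ of $F$. The integral over them is therefore at most $sh_L(n_F)\big(\int_Fe^{\theta'y}dy+o(1)\big)$. Summing over $F$ gives $I(W\oplus sL,\theta)\le I+sS+o(s)$, which completes the proof. $\square$
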